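\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\Rba}{R_{\rm Bayes}}
\newcommand{\Rnm}{R_{\rm nor}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{On the Near-Admissibility of Convex Regularized Estimators for All
Bounded Functionals in the Gaussian Sequence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim N(\theta,I_n)$ with $\theta$ in a closed convex set $\Theta$. Let
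$\hth$ be the least squares estimator over $\Theta$ with a lower semicontinuous
convex penalty that is bounded below. It is known that no estimator of $\theta$
improves on $\hth$ everywhere by more than a universal factor. We prove that
nearly the same is true for all bounded functions of $\theta$ at once. For each
$\epsilon\in(0,1]$ we construct a single prior with the following property. For
every bounded measurable functional $\phi$ with values in a separable Hilbert
space, the average quadratic risk of the plug-in estimator $\phi(\hth)$ is at
most $20\sqrt{\log(6n/\epsilon)}$ times the sum of the Bayes risk and
$\epsilon\|\phi\|_\infty^2$. The functional need not be continuous, so testing
and model selection are included. Convexity cannot be dropped: on a compact
nonconvex set, the plug-in estimator of a linear functional can be beaten
everywhere by a factor of order $n$.
\end{abstract}

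\section{Introduction}

In the Gaussian sequence model one observes $X\sim N(\theta,I_n)$ and knows that
$\theta$ lies in a set $\Theta\subseteq\R^n$. Isotonic and convex regression,
the LASSO and many other procedures have the form
\begin{equation}\label{eq:est}
\hth(X):=\argmin_{\alpha\in\Theta}\Big(\frac12\|X-\alpha\|^2+f(\alpha)\Big).
\end{equation}
For $f\equiv0$ this is the least squares estimator (LSE), which is also the
maximum likelihood estimator. Our positive results are proved under the
following assumption.
\begin{quote}
(A)\quad The set $\Theta$ is nonempty, closed and convex. The penalty
$f:\Theta\to\R$ is convex, lower semicontinuous and bounded below.
\end{quote}

\citet{Cha} asked whether the LSE has an optimality property that is valid for
every convex $\Theta$, and he found one. Call an estimator
\emph{$C$-admissible} if, for every competitor, there is a point of $\Theta$ at
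which the risk of the competitor is at least $C$ times its own. The following
theorem is due to \citet{Cha} for $f\equiv 0$ and to \citet{CGZ} for penalized
estimators.

\begin{theorem}[\citealp{Cha,CGZ}]\label{thm:old}
There is a universal constant $C>0$ such that, under {\rm(A)}, $\hth(X)$ is a
$C$-admissible estimator of $\theta$ for the loss $\|\cdot\|^2$.
\end{theorem}

\citet{KPR} gave a short proof by a fixed point argument and noted that it
mainly uses the Lipschitz continuity of $\hth$.

Theorem \ref{thm:old} concerns one decision problem. Maximum likelihood is
usually asked to do more. The model is fitted once, and any question about
$\theta$ is answered by putting it to $\hth$. That is, a functional
$\phi(\theta)$ is estimated by $\phi(\hth)$. The functional may be a norm, the
location of a maximum, the set of nonzero coordinates or the truth of a
hypothesis. In regular models of fixed dimension, the delta method justifies
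this practice for smooth $\phi$. In high dimensions, small errors in many
coordinates can add up to a large bias. This is the paradox of \citet{NS}, and
it is why minimax estimators of nonlinear functionals are usually designed for
the functional at hand \citep{CL,KZ}. One might therefore expect that, for a
suitable $\phi$, a bias correction improves on $\phi(\hth)$ at every
$\theta\in\Theta$ by a power of $n$.

This paper has two goals. The first is to show that under (A) this cannot happen
for any bounded functional, unless the risks involved are negligible. The second
is to show that it does happen without convexity.

By a \emph{bounded functional} we mean a Borel map $\phi$ from $\Theta$ to a
separable Hilbert space with $\|\phi\|_\infty:=\sup_\Theta\|\phi\|<\infty$. Write
\[
R_\phi(\theta):=\E_\theta\|\phi(\hth(X))-\phi(\theta)\|^2,\qquad
\Rba(w;\phi):=\inf_\delta\int_\Theta\E_\theta\|\delta(X)-\phi(\theta)\|^2\,w(d\theta)
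\]
for the risk of the plug-in estimator and for the Bayes risk under a prior $w$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Assume {\rm(A)}. Let $0<\epsilon\le1$ and put $K:=20\sqrt{\log(6n/\epsilon)}$.
There is a probability measure $w$ on $\Theta$ such that, simultaneously for all
bounded functionals $\phi$,
\begin{equation}\label{eq:main}
\int_\Theta R_\phi(\theta)\,w(d\theta)\le
K\Big(\Rba(w;\phi)+\epsilon\|\phi\|_\infty^2\Big).
\end{equation}
In particular, for every bounded functional $\phi$ and every estimator $\delta$,
there is $\theta\in\Theta$ with
\[
R_\phi(\theta)\le
K\Big(\E_\theta\|\delta(X)-\phi(\theta)\|^2+\epsilon\|\phi\|_\infty^2\Big).
\]
\end{theorem}

The prior is chosen before the functional, while the competitor may depend on
both. Taking $\epsilon$ to be any fixed negative power of $n$ gives
$K=O(\sqrt{\log n})$. The constants do not depend on the size or shape of
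$\Theta$, so by rescaling the theorem holds at every known noise level.

Because $\phi$ is arbitrary, the theorem covers many losses besides squared
error. Let $\psi$ be a Borel map from $\Theta$ to an action space. Suppose that
the loss has the form $L(a,a')=\|\iota(a)-\iota(a')\|^2\le1$ for a Borel map
$\iota$ into a separable Hilbert space. Fix an action $a_0$ and apply
\eqref{eq:main} to $\phi=\iota\circ\psi-\iota(a_0)$. This gives, for $\theta\sim w$,
\begin{equation}\label{eq:loss}
\E L\big(\psi(\hth(X)),\psi(\theta)\big)\le
K\Big(\inf_\delta\E L\big(\delta(X),\psi(\theta)\big)+\epsilon\Big).
\end{equation}
The zero--one loss on a countable set has this form. Thus, for every partition
of $\Theta$ into countably many Borel models, selecting the model that contains
$\hth$ errs with probability at most $K$ times the sum of the Bayes error and
$\epsilon$. The normalized Hamming loss is another example. So is
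$1-\exp(-\|a-a'\|^2/t^2)$ on $\R^d$, since the Gaussian kernel is positive
definite. This loss is within a factor $2$ of $\min(1,\|a-a'\|^2/t^2)$, so
\eqref{eq:loss} also covers unbounded functionals under truncated squared error,
at all scales $t$ under the same prior.

The closest earlier result on arbitrary functionals that we know is due to
\citet[Theorem 3]{ADOS}. On a finite sample space $\mathcal Z$, they bound the
error probability of the maximum likelihood plug-in, at twice the tolerance, by
$|\mathcal Z|$ times the worst-case error probability of any competitor. Their
bound is uniform in the parameter. Ours is an average over a prior, with a much
smaller factor. We know of no earlier version of Theorem \ref{thm:old} for
general nonlinear functionals.

Theorem \ref{thm:main} has limitations. Like Theorem \ref{thm:old}, it does not
say that the estimator is good at every $\theta$. For $\phi(\theta)=\theta$,
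Theorem \ref{thm:old} is sharper, and we do not know whether the logarithm or
the additive term in \eqref{eq:main} is necessary. Finally, neither theorem
holds if the lower bound on $f$ is simply omitted. For $\Theta=\R$ and
$f(\alpha)=-b\alpha$ with $b>0$, we have $\hth=X+b$, whose risk is $1+b^2$. If
$\phi(\theta)=e^{i\pi\theta/b}$, then $R_\phi\ge2$ everywhere, while $\phi(X)$
has risk at most $\pi^2/b^2$.

\subsection{Connections to the normalized minimax risk}

\citet{CGZ} express Theorem \ref{thm:old} as a lower bound on a normalized
minimax risk. The corresponding quantity for a functional is
\[
\Rnm(\Theta;f,\phi):=\inf_\delta\sup_{\theta\in\Theta}
\frac{\E_\theta\|\delta(X)-\phi(\theta)\|^2}{R_\phi(\theta)}.
\]
It is at most $1$, and it is small exactly when the plug-in estimator can be
improved by a large factor on all of $\Theta$. The next theorem contrasts convex
and nonconvex problems.

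\begin{theorem}\label{thm:nor}
\begin{enumerate}
\item Assume {\rm(A)}. Let $\phi\not\equiv0$ be a bounded functional for which
$\kappa:=\inf_{\theta\in\Theta}R_\phi(\theta)/\|\phi\|_\infty^2$ is positive.
Then
\begin{equation}\label{eq:nor}
\Rnm(\Theta;f,\phi)\ge\frac{1}{57\sqrt{\log(250n/\kappa)}},
\end{equation}
and $\phi(\hth)$ is $C$-admissible with $C$ equal to the right side.
\item There are constants $c_1,c_2>0$ with the following property. For every
large even $n$, there are a compact nonconvex set $\Theta\subset\R^n$ and a
linear map $\phi:\R^n\to\R^2$, with $\|\phi\|=1$ on $\Theta$, such that every
LSE over $\Theta$ satisfies
\[
R_\phi(\theta)\ge c_1\quad\text{and}\quad
\E_\theta\|\phi(X)-\phi(\theta)\|^2\le\frac{c_2}{n}
\qquad\text{for all }\theta\in\Theta .
\]
Hence $\kappa\ge c_1$, but $\Rnm(\Theta;0,\phi)\le c_2/(c_1n)$.
\end{enumerate}
\end{theorem}

\subsection{Proof sketch}

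Start from a parameter, simulate data from it, compute $\hth$, and repeat. This
is the bootstrap chain, which \citet{KZ} use for bias reduction. Our prior is
the stationary law of a slightly damped version of this chain. Under it, $\hth$
has almost the same law as $\theta$. The prior is a distributional analogue of
the fixed point of \citet{KPR}. Estimators that have the law of the prior also
appear, for the loss $\|\cdot\|^2$, in \citet{KC}.

Let $\theta_0,\theta_1$ be consecutive states of the stationary chain, and
ignore the damping. The left side of \eqref{eq:main} is then
$\E\|\phi(\theta_1)-\phi(\theta_0)\|^2$. If a competitor has small risk, its
mean function $g$ is close to $\phi$, and $\nabla g$ is small by the
Cram\'er--Rao inequality. So we must show that a function with a small gradient
changes little in one step. A step can have length $\sqrt n$, so the Lipschitz
bound loses a factor $n$. The real issue is that the chain is not reversible,
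and a bias could carry it around a cycle.

We exclude this in two steps.
\begin{enumerate}
\item An extra step of the chain has almost no effect if it is inserted in the
remote past. We move it there by exchanging adjacent noise vectors. The cost of
each exchange is controlled by how much the chain contracts at that time, both
along its actual path and at a point where the noise has been partly resampled.
This step uses that $\hth$ is a gradient.
\item The contractions along the actual path telescope. A matrix martingale
inequality bounds the resampled contractions by the actual ones, at the price of
a logarithm.
\end{enumerate}

Section \ref{sec:chain} states the resulting inequality for the chain.
Section \ref{sec:main} deduces Theorem \ref{thm:main} from it, and
Section \ref{sec:nor} proves Theorem \ref{thm:nor}. The results of
Section \ref{sec:chain} are proved in Section \ref{sec:proofs}.

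\section{Behavior of the Bootstrap Chain}\label{sec:chain}

Fix $0<\eta\le1/36$. Throughout this section, $T:\R^n\to\R^n$ is the gradient of
a convex function and is $(1-\eta)$-Lipschitz. Let $(Z_k)_{k\in\mathbb Z}$ be
independent $N(0,I_n)$ vectors. Put $\F_k:=\sigma(Z_j:j\le k)$ and
$F_k(y):=T(y+Z_k)$. The maps $F_k$ are $(1-\eta)$-Lipschitz, so
\begin{equation}\label{eq:back}
Y_k:=\lim_{j\to\infty}F_k\circ F_{k-1}\circ\cdots\circ F_{k-j}(0)
\end{equation}
exists in $L^2$ and almost surely. This is the usual backward iteration
\citep{DF}. The sequence $(Y_k)$ is stationary and adapted to $(\F_k)$, and it
satisfies
\[
Y_k=T(Y_{k-1}+Z_k).
\]
For $g=(g_1,\dots,g_d):\R^n\to\R^d$, write
$\|\nabla g\|_F^2:=\sum_i\|\nabla g_i\|^2$.

\begin{theorem}\label{thm:chain}
Let $T$ and $\eta$ be as above. If $g:\R^n\to\R^d$ is continuously
differentiable and $\|\nabla g\|_F\le1$ everywhere, then
\begin{equation}\label{eq:chain}
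\E\|g(Y_1)-g(Y_0)\|^2\le
12\sqrt{\log(n/\eta)}\,\Big(\E\|\nabla g(Y_0)\|_F^2+\eta\Big).
\end{equation}
\end{theorem}

For a reversible diffusion, an inequality of this type follows from the spectral
theorem and is often called a pseudo-Poincar\'e inequality. Our chain resembles
the projected Langevin algorithm of \citet{BEL}. Its step size is not small,
however, and its stationary law is not explicit.

The assumption that $T$ is a gradient matters. Identify $\R^{2m}$ with $\C^m$,
take $m$ large, and let $T(x)=e^{i\beta}\cos(\beta)\,x$ with $\beta=\pi/m$. Like
every estimator \eqref{eq:est} under (A), this map satisfies
$\|T(x)-T(y)\|^2\le\langle T(x)-T(y),x-y\rangle$. Its stationary law is
$N(0,sI_{2m})$ with $s=\cot^2\beta$. Draw $\theta$ from this law, let
$X=\theta+Z$, and take $\phi(\theta)=\prod_j\theta_j/|\theta_j|$. The $m$ phase
errors are independent and symmetric, so
\[
\E|\phi(X)-\phi(\theta)|^2
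\le m\,\E\Big|\frac{X_1}{|X_1|}-\frac{\theta_1}{|\theta_1|}\Big|^2
\le4m\,\E\min\Big(1,\frac{|Z_1|^2}{|\theta_1|^2}\Big)
=\frac{4m\log(1+s)}{s}.
\]
This is $O(m^{-1}\log m)$. But $\phi(T(X))=-\phi(X)$, so the plug-in risk under
the stationary law tends to $4$. Thus stability of the estimator is not enough
for our argument.

The proof of Theorem \ref{thm:chain} uses the lemma below, for which we assume
in addition that $T$ is continuously differentiable. Its Jacobian $H(x)$ is then
symmetric, and $0\preceq H(x)\preceq I$. Let $Y,Z,Z'$ be independent, with $Y$
distributed as $Y_0$ and $Z,Z'\sim N(0,I_n)$. Define
\[
G(x):=I-H(x),\qquad
\tG(y,z):=\int_0^1\E\,G\big(y+rz+\sqrt{1-r^2}\,Z'\big)\,dr .
\]
Along the chain, put
\[
H_k:=H(Y_{k-1}+Z_k),\qquad G_k:=I-H_k,\qquad \tG_k:=\tG(Y_{k-1},Z_k).
\]
For a function $u$ on $\R^n$, let
\[
u_z(y):=u(T(y+z)),\qquad \En(u):=\E\|u(T(Y+Z))-u(Y)\|^2 .
\]
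When $u$ is random, $\En(u)$ is computed with $u$ held fixed.

\begin{lemma}\label{lem}
Suppose that $T$ is as above and continuously differentiable.
\begin{enumerate}
\item Let $u:\R^n\to\R$ have a bounded continuous gradient. Put
$a:=\nabla u_Z(Y)$ and $b:=\nabla u_{Z'}(T(Y+Z))$, and define
\[
\D(u):=\E\,b^\top G(Y+Z)\,b,\qquad
\widetilde\D(u):=\E\,a^\top\tG(Y,Z)\,a .
\]
Then
\begin{equation}\label{eq:step}
\En(u)-\E\,\En(u_Z)\le2\sqrt{\D(u)\,\widetilde\D(u)} .
\end{equation}
\item Let $N\ge1$ and $v\in\R^n$. Put $v_N:=v$ and $v_{k-1}:=H_kv_k$ for
$k\le N$. Then
\begin{equation}\label{eq:tel}
\sum_{k=0}^{N-1}v_k^\top G_kv_k\le\|v\|^2\qquad\text{and}\qquad
\sum_{k=1}^{N}v_{k-1}^\top G_kv_{k-1}\le\|v\|^2 .
\end{equation}
\item For each $N\ge1$ there is a random variable $\xi$ with
$\E e^{\xi}\le n(N+1)$ such that, simultaneously for all $v\in\R^n$, the vectors
$v_k$ of part 2 satisfy
\begin{equation}\label{eq:mat}
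\sum_{k=1}^Nv_{k-1}^\top\tG_kv_{k-1}\le(3+8\xi)\|v\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

We need \eqref{eq:mat} for all $v$ at once because it will be applied to
$v=\nabla g_i(Y_N)$, which depends on the whole path. We now prove the theorems
of the introduction, and return to Theorem \ref{thm:chain} and Lemma \ref{lem}
in Section \ref{sec:proofs}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We use the following facts from \citet{Mor}. Under (A), the minimizer in
\eqref{eq:est} exists and is unique. The minimum value $M(x)$ at the data point
$x$ is continuously differentiable, with $\nabla M(x)=x-\hth(x)$. The map $\hth$
is $1$-Lipschitz and is the gradient of the convex function $\|x\|^2/2-M(x)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
\eta:=\frac{\epsilon^2}{36n},\qquad \ell:=\log(n/\eta)=2\log(6n/\epsilon).
\]

\textbf{The prior.} Since $M\ge\inf f>-\infty$, the function
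$M(x)+\eta\sqrt{1+\|x\|^2}$ has a minimizer $x_0$, and
$\|\nabla M(x_0)\|\le\eta$. After translating the problem we may assume that
$x_0=0$, so that $\|\hth(0)\|\le\eta$.

Let $T:=(1-\eta)\hth$ and let $(Y_k)$ be the chain \eqref{eq:back}. Define
\[
\theta_k:=\frac{Y_k}{1-\eta}=\hth(Y_{k-1}+Z_k)\in\Theta ,
\]
and let $w$ be the law of $\theta_0$. It does not depend on $\phi$.

\textbf{The effect of damping.} We have
$\|\theta_1\|\le\eta+\|(1-\eta)\theta_0+Z_1\|$. Square this, use
$(x+y)^2\le(1+1/\eta)x^2+(1+\eta)y^2$, and take expectations. By stationarity,
\[
\E\|\theta_0\|^2\le(1+\eta)\big(\eta+n+(1-\eta)^2\,\E\|\theta_0\|^2\big)
\le4n+(1-\eta)\,\E\|\theta_0\|^2 .
\]
The second moment is finite, so $\E\|\theta_0\|^2\le4n/\eta$.

By Pinsker's inequality, the total variation distance between $N(x,I_n)$ and
$N(y,I_n)$ is at most $\|x-y\|/2$. Hence the total variation distance between
the laws of $(\theta_0,\theta_0+Z_1)$ and $(\theta_0,Y_0+Z_1)$ is at most
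\begin{equation}\label{eq:tv}
\frac\eta2\,\E\|\theta_0\|\le\sqrt{n\eta}=\frac\epsilon6 .
\end{equation}

\textbf{Comparison with a competitor.} By scaling, assume that
$\|\phi\|_\infty\le1$. Suppose first that $\phi$ takes values in $\R^d$. Let
$\delta$ be any estimator. Projecting it onto the unit ball does not increase
its loss, so we may assume that $\|\delta\|\le1$. Denote the two average risks
by
\[
R:=\int R_\phi\,dw,\qquad
\rho:=\int\E_\theta\|\delta(X)-\phi(\theta)\|^2\,w(d\theta).
\]
Both losses lie in $[0,4]$, and $\hth(Y_0+Z_1)=\theta_1$. Therefore
\eqref{eq:tv} gives
\begin{equation}\label{eq:transfer}
R\le\E\|\phi(\theta_1)-\phi(\theta_0)\|^2+\frac{4\epsilon}6,\qquad
\E\|\delta(Y_0+Z_1)-\phi(\theta_0)\|^2\le\rho+\frac{4\epsilon}6 .
\end{equation}

Let $g(y):=\E\,\delta(y+Z)$ with $Z\sim N(0,I_n)$. This function is smooth, and
$\nabla g_i(y)=\E[(\delta_i(y+Z)-g_i(y))Z]$. The coordinates of $Z$ are
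orthonormal in $L^2$, so Bessel's inequality gives the Cram\'er--Rao bound
\[
\|\nabla g(y)\|_F^2\le\E\|\delta(y+Z)-g(y)\|^2\le1 .
\]
Put $B:=\E\|g(Y_0)-\phi(\theta_0)\|^2$ and $\Gamma:=\E\|\nabla g(Y_0)\|_F^2$.
The bias--variance decomposition and \eqref{eq:transfer} yield
\begin{equation}\label{eq:cr}
B+\Gamma\le\rho+\frac{4\epsilon}6 .
\end{equation}

By stationarity, $\E\|g(Y_1)-\phi(\theta_1)\|^2=B$ as well. Apply the triangle
inequality in $L^2$, then Theorem \ref{thm:chain}, and then the Cauchy--Schwarz
inequality:
\begin{align*}
\E\|\phi(\theta_1)-\phi(\theta_0)\|^2
&\le\Big(2\sqrt B+\sqrt{\E\|g(Y_1)-g(Y_0)\|^2}\Big)^2\\
&\le\Big(2\sqrt B+\sqrt{12\sqrt\ell\,(\Gamma+\eta)}\Big)^2
\le\big(4+12\sqrt\ell\big)(B+\Gamma+\eta).
\end{align*}
Together with \eqref{eq:transfer} and \eqref{eq:cr}, this gives
\[
R\le\big(4+12\sqrt\ell\big)\Big(\rho+\frac{5\epsilon}6+\eta\Big)
\le K(\rho+\epsilon).
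\]
In the last step we used $\eta\le\epsilon/6$, $12\sqrt2<17$ and
$4<3\sqrt{\log6}$.

If the Hilbert space is infinite dimensional, apply this bound to the
projections of $\phi$ and $\delta$ onto the first $d$ vectors of an orthonormal
basis. Then let $d\to\infty$ and use monotone convergence. Taking the infimum
over $\delta$ proves \eqref{eq:main}. The last assertion follows because a
function with nonpositive $w$-integral is nonpositive at some point.
\end{proof}

\section{Proof of Theorem \ref{thm:nor}}\label{sec:nor}

\textbf{Part 1.} Note that $\kappa\le4$. Apply Theorem \ref{thm:main} with
$\epsilon:=\kappa^2/(10^4n)$. Since $\log x\le x$, we have
$K\epsilon\le20\sqrt{6n\epsilon}\le\kappa/2$. The additive term in
\eqref{eq:main} is therefore at most half of the left side, and so
\[
\int R_\phi\,dw\le2K\,\Rba(w;\phi)
\le57\sqrt{\log(250n/\kappa)}\;\Rba(w;\phi).
\]
Thus every estimator has risk at least $CR_\phi(\theta)$ at some $\theta$, where
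$C$ is the right side of \eqref{eq:nor}. This proves both claims.

\medskip\noindent
\textbf{Part 2.} The example is based on the inconsistency of classification
likelihood \citep{BW}. We make it invariant under rotations, so that the bias is
the same at every parameter.

Identify $\R^2$ with $\C$. For $0\le h\le1$, let $a_1=0$, $a_2=2$ and
$a_3=6+ih$. Let $t(x)$ be the nearest of these points to $x$. With
$Z\sim N(0,I_2)$, put $p_{jk}:=\P\{t(a_j+Z)=a_k\}>0$, and let $\mu$ be the
stationary distribution of the matrix $(p_{jk})$. Write $\bar\Phi$ for the
standard normal tail function. When $h=0$, the decision boundaries are the lines
$\operatorname{Re}x=1$ and $\operatorname{Re}x=4$. Since
$\bar\Phi(5)<\bar\Phi(4)/2$,
\[
p_{12}p_{23}p_{31}<\bar\Phi(1)\bar\Phi(2)\bar\Phi(5)
<\bar\Phi(1)\big(\bar\Phi(2)-\bar\Phi(5)\big)\bar\Phi(4)=p_{21}p_{32}p_{13}.
\]
By continuity we can fix $h>0$ such that
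$p_{12}p_{23}p_{31}\ne p_{21}p_{32}p_{13}$. Stationarity implies that
$\mu_jp_{jk}-\mu_kp_{kj}$ takes a common value $J$ for
$(j,k)=(1,2),(2,3),(3,1)$. If $J$ were zero, the two products would be equal.
Hence $J\neq0$.

Let $A$ be independent of $Z$, with $\P\{A=a_j\}=\mu_j$, and put $A':=t(A+Z)$.
Then
\[
\operatorname{Im}\E[\bar AA']
=J\operatorname{Im}(\bar a_1a_2+\bar a_2a_3+\bar a_3a_1)=2hJ\ne0 .
\]
The map $t$ is almost everywhere the gradient of
$\max_j(\langle x,a_j\rangle-|a_j|^2/2)$. So the real $2\times2$ matrix
$\E[t(a_j+Z)Z^\top]$ is a Hessian of the Gaussian smoothing of this function,
and is symmetric. It follows that $\operatorname{Im}\E[\bar ZA']=0$. Thus
$\E[(\bar A+\bar Z)A']$ is not real, and
\[
q(\omega):=\big(\E|A+Z-\omega A'|^2\big)^{1/2}
\]
is not minimized over the unit circle at $\omega=1$. Fix $\omega_*$ on the
circle with $\gamma:=q(1)-q(\omega_*)>0$.

Now let $n=2m$, and choose nonnegative integers with $m_1+m_2+m_3=m$ and
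$m_j/m\to\mu_j$. Let $\Theta_0\subset\C^m$ consist of the vectors that have
exactly $m_j$ entries equal to $a_j$ for each $j$. Define
\[
\Theta:=\{\omega s:\ |\omega|=1,\ s\in\Theta_0\},\qquad
\phi(x):=\frac{\sum_{i=1}^m x_i}{\sum_jm_ja_j}.
\]
Then $\phi(\omega s)=\omega$. Because $\sum_j\mu_ja_j\ne0$, the risk of $\phi(X)$
is $2m/|\sum_jm_ja_j|^2=O(1/n)$ at every $\theta$.

It remains to bound the risk of the LSE from below. Rotations and permutations
act transitively on $\Theta$ and preserve the model, and our bound will hold for
all minimizers at once. So it suffices to consider one $\theta\in\Theta_0$. For
any LSE, $\widehat\omega:=\phi(\hth)$ minimizes
\[
Q(\omega):=m^{-1/2}\min_{s\in\Theta_0}\|X-\omega s\|
\]
over the unit circle. Let $t(X):=(t(X_i))_{i\le m}$. By the law of large numbers,
\[
Q(1)\ge m^{-1/2}\|X-t(X)\|=q(1)+o_P(1).
\]
Since $\mu$ is stationary, $t(X)$ has $m_j+o_P(m)$ entries equal to $a_j$.
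Changing $o_P(m)$ of its entries gives a point of $\Theta_0$, and hence
\[
Q(\omega_*)\le m^{-1/2}\|X-\omega_*t(X)\|+o_P(1)=q(\omega_*)+o_P(1).
\]
The function $Q$ is Lipschitz with constant $\max_j|a_j|\le7$. Therefore
\[
7|\widehat\omega-1|\ge Q(1)-Q(\widehat\omega)\ge Q(1)-Q(\omega_*)
\ge\gamma-o_P(1).
\]
This gives $R_\phi(\theta)\ge\gamma^2/100$ for all large $m$. \qed

\section{Proofs of Theorem \ref{thm:chain} and Lemma \ref{lem}}\label{sec:proofs}

We prove the lemma first. It uses two classical facts. The first is the Gaussian
covariance identity \citep[see, e.g.,][]{HPS}. Let $U,U'$ be independent
$N(0,I_n)$ vectors and put $U_t:=tU+\sqrt{1-t^2}\,U'$. If $h_1,h_2:\R^n\to\R$
have bounded continuous gradients, then
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(h_1(U),h_2(U)\big)
=\int_0^1\E\big\langle\nabla h_1(U),\nabla h_2(U_t)\big\rangle\,dt .
\end{equation}
The second is the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for
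symmetric matrices $A$ and $B$ \citep[Chapter IX]{Bha}.

\begin{proof}[Proof of Lemma \ref{lem}]
\textbf{1.} Put
\[
A:=u_Z(Y),\qquad A':=u_{Z'}(Y),\qquad B:=u\big(T(T(Y+Z)+Z')\big).
\]
The vector $T(Y+Z)$ has the same law as $Y$ and is independent of $Z'$. Hence
$\En(u)=\E(B-A)^2$. On the other hand $B=u_{Z'}(T(Y+Z))$, so
$\E\,\En(u_{Z'})=\E(B-A')^2$. Since $A$ and $A'$ have the same law,
\begin{equation}\label{eq:diff}
\En(u)-\E\,\En(u_Z)=2\,\E[B(A'-A)].
\end{equation}

Write $Z=(S+U)/\sqrt2$ and $Z'=(S-U)/\sqrt2$, where $S$ and $U$ are independent
standard Gaussian vectors. Condition on $(Y,S)$. Then $A'-A$ is an odd function
of $U$, so its conditional mean is zero. The gradient of $B$ with respect to
$Z'$ is $b$, and its gradient with respect to $Z$ is $H(Y+Z)b$. Writing
$a(z):=\nabla u_z(Y)$, we obtain
\[
\nabla_UB=-\frac{G(Y+Z)\,b}{\sqrt2},\qquad
\nabla_U(A'-A)=-\frac{a(Z)+a(Z')}{\sqrt2}.
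\]
Apply \eqref{eq:cov} conditionally, and put $Z_t^{\pm}:=(S\pm U_t)/\sqrt2$. The
right side of \eqref{eq:diff} becomes
\begin{equation}\label{eq:int}
\int_0^1\E\big\langle G(Y+Z)\,b,\ a(Z_t^+)+a(Z_t^-)\big\rangle\,dt .
\end{equation}

For $0\le r\le1$, define
\[
e(r):=\E\,a(Z)^\top G\big(Y+rZ+\sqrt{1-r^2}\,Z'\big)\,a(Z),
\]
so that $\int_0^1e(r)\,dr=\widetilde\D(u)$. The pair $(Z,Z_t^\pm)$ is independent
of $Y$. It consists of jointly Gaussian standard vectors with cross-covariance
$\frac{1\pm t}2I_n$. Therefore
\[
\E\,a(Z_t^\pm)^\top G(Y+Z)\,a(Z_t^\pm)=e\Big(\frac{1\pm t}2\Big).
\]
The matrix $G(Y+Z)$ is symmetric and positive semidefinite, so its bilinear form
satisfies the Cauchy--Schwarz inequality. Hence \eqref{eq:int} is at most
\[
\sqrt{\D(u)}\int_0^1
\Big(\sqrt{e\big(\tfrac{1+t}2\big)}+\sqrt{e\big(\tfrac{1-t}2\big)}\Big)dt
=2\sqrt{\D(u)}\int_0^1\sqrt{e(r)}\,dr
\le2\sqrt{\D(u)\,\widetilde\D(u)} .
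\]

\textbf{2.} Since $0\preceq H_k\preceq I$, we have
$H_kG_kH_k\preceq G_k\preceq I-H_k^2$. Thus
\[
v_{k-1}^\top G_kv_{k-1}\le v_k^\top G_kv_k\le\|v_k\|^2-\|v_{k-1}\|^2 .
\]
Summing over $k$ gives both inequalities in \eqref{eq:tel}.

\textbf{3.} The matrices $G_k$ and $\tG_k$ lie between $0$ and $I$. The vector
$rZ_k+\sqrt{1-r^2}\,Z'$ is standard Gaussian for every $r$, so they have the same
conditional mean:
\begin{equation}\label{eq:same}
\E[\tG_k\mid\F_{k-1}]=\E[G_k\mid\F_{k-1}]=:\bar G_k .
\end{equation}
We cannot apply a martingale inequality directly, because $v_{k-1}$ depends on
the future. We remove this dependence by an isometric dilation, in the manner of
\citet{SF}.

Split $\R^{n(N+1)}$ into $N+1$ blocks of dimension $n$. For $0\le k\le N$, let
$P_k:\R^n\to\R^{n(N+1)}$ be the embedding onto block $k$. Define
\[
V_0:=P_0,\qquad V_k:=V_{k-1}H_k+P_k(I-H_k^2)^{1/2}\quad(1\le k\le N).
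\]
The matrix $V_k$ is $\F_k$-measurable, and its range lies in the blocks
$0,\dots,k$. In particular $V_j^\top P_k=0$ for $j<k$. Induction on $k$ now gives
\[
V_k^\top V_k=I,\qquad V_j^\top V_k=H_{j+1}\cdots H_k\quad(j<k).
\]
Consequently
\begin{equation}\label{eq:dil}
\|V_Nv\|=\|v\|\qquad\text{and}\qquad v_j=V_j^\top V_Nv\quad(0\le j\le N).
\end{equation}

Put $\Delta_k:=(\tG_k-3G_k)/8$ and $W_k:=V_{k-1}\Delta_kV_{k-1}^\top$. The
identity
\[
(\tG_k-3G_k)^2+3(\tG_k+G_k)^2=4\tG_k^2+12G_k^2
\]
shows that $\Delta_k^2\preceq(\tG_k+3G_k)/16$. By \eqref{eq:same},
\[
\E[\Delta_k+\Delta_k^2\mid\F_{k-1}]\preceq-\tfrac14\bar G_k+\tfrac14\bar G_k=0 .
\]
The eigenvalues of $W_k$ lie in $[-1,1]$, where $e^x\le1+x+x^2$. Also
$W_k^2=V_{k-1}\Delta_k^2V_{k-1}^\top$, and $V_{k-1}$ is $\F_{k-1}$-measurable.
It follows that $\E[e^{W_k}\mid\F_{k-1}]\preceq I$.

We finish with the trace argument of \citet{AW}; see \citet{Tro} for its use
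with martingales. Let $S_k:=W_1+\dots+W_k$ and $S_0:=0$. By the Golden--Thompson
inequality,
\[
\E\tr e^{S_k}\le\E\tr\big(e^{S_{k-1}}\,\E[e^{W_k}\mid\F_{k-1}]\big)
\le\E\tr e^{S_{k-1}} .
\]
So the largest eigenvalue $\xi$ of $S_N$ satisfies
$\E e^\xi\le\E\tr e^{S_N}\le n(N+1)$. By \eqref{eq:dil}, for every $v$,
\[
\sum_{k=1}^Nv_{k-1}^\top(\tG_k-3G_k)v_{k-1}
=8\,(V_Nv)^\top S_N(V_Nv)\le8\xi\|v\|^2 .
\]
Combining this with the second inequality in \eqref{eq:tel} proves
\eqref{eq:mat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We first reduce to the case of smooth $T$. For $\sigma>0$, the map
$T_\sigma(x):=\E\,T(x+\sigma Z)$ is smooth and $(1-\eta)$-Lipschitz, and it is
the gradient of a convex function. It is uniformly within $\sigma\sqrt n$ of
$T$. By \eqref{eq:back}, its chain stays within $\sigma\sqrt n/\eta$ of $(Y_k)$
when both are driven by the same noise. Since $g$ is Lipschitz and $\nabla g$ is
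bounded and continuous, both sides of \eqref{eq:chain} converge as
$\sigma\to0$. We may therefore assume that $T$ is smooth.

Put
\[
\ell:=\log(n/\eta)>3,\qquad N:=\lceil\ell/\eta\rceil,\qquad
\Gamma:=\E\|\nabla g(Y_0)\|_F^2\le1 .
\]
For $0\le k\le N$, define the random function
$g^k:=g\circ F_N\circ\cdots\circ F_{k+1}$, with $g^N=g$. It depends only on
$Z_{k+1},\dots,Z_N$, so it is independent of $\F_k$. Moreover
$g^{k-1}=(g^k)_{Z_k}$. For each coordinate $i$, the chain rule shows that the
vectors $v_{i,k}:=\nabla g_i^k(Y_k)$ satisfy
\[
v_{i,N}=\nabla g_i(Y_N),\qquad v_{i,k-1}=H_kv_{i,k}.
\]

Fix $1\le k\le N$ and apply \eqref{eq:step} to $u=g_i^k$, conditionally on
$Z_{k+1},\dots,Z_N$. To evaluate $\D(u)$, take
$(Y,Z,Z')=(Y_{k-2},Z_{k-1},Z_k)$. Then $b=v_{i,k-1}$. To evaluate
$\widetilde\D(u)$, take $(Y,Z)=(Y_{k-1},Z_k)$. Then $a=v_{i,k-1}$. Hence
\[
\E\,\D(g_i^k)=\E\,v_{i,k-1}^\top G_{k-1}v_{i,k-1},\qquad
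\E\,\widetilde\D(g_i^k)=\E\,v_{i,k-1}^\top\tG_kv_{i,k-1}.
\]
Take expectations in \eqref{eq:step} and sum over $k$ and $i$. The left sides
telescope. On the right we use the Cauchy--Schwarz inequality, followed by
\eqref{eq:tel} and \eqref{eq:mat} with $v=\nabla g_i(Y_N)$. This gives
\begin{align}
\En(g)-\E\,\En(g^0)
&\le2\Big(\sum_{i,k}\E\,\D(g_i^k)\Big)^{1/2}
\Big(\sum_{i,k}\E\,\widetilde\D(g_i^k)\Big)^{1/2}\nonumber\\
&\le2\sqrt\Gamma\,\Big(\E\big[(3+8\xi)\|\nabla g(Y_N)\|_F^2\big]\Big)^{1/2}.
\label{eq:sum}
\end{align}

We bound the last factor first. Since $N+1\le(\ell+1)/\eta\le e^\ell/\eta$, we
have $\E e^\xi\le e^{2\ell}$. Therefore
\[
\E(\xi-4\ell)_+\le\E e^{\xi-4\ell}\le e^{-2\ell}\le\eta^2 .
\]
Using $\|\nabla g\|_F\le1$ and $\ell>3$, we obtain
\begin{equation}\label{eq:xi}
\E\big[(3+8\xi)\|\nabla g(Y_N)\|_F^2\big]\le33\,\ell\,\Gamma+8\eta^2 .
\end{equation}

Next we bound $\En(g^0)$. Let $s:=\E\|Y_0-\E Y_0\|^2$, which is half the mean
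squared distance between two independent copies of $Y_0$. The Lipschitz property
of $T$ gives $s\le(1-\eta)^2(s+n)$, so $s\le n/\eta$. Hence
$\E\|Y_1-Y_0\|^2\le4s\le4e^\ell$. The function $g^0$ is Lipschitz with constant
$(1-\eta)^N\le e^{-\ell}$, and so
\begin{equation}\label{eq:rem}
\En(g^0)\le e^{-2\ell}\cdot4e^{\ell}\le4\eta .
\end{equation}

Combining \eqref{eq:sum}, \eqref{eq:xi} and \eqref{eq:rem} with $\Gamma\le1$, we
conclude that
\[
\En(g)\le2\sqrt{33\,\ell}\;\Gamma+\big(2\sqrt8+4\big)\eta
\le12\sqrt\ell\,(\Gamma+\eta).
\]
This is \eqref{eq:chain}.
\end{proof}

\end{document}
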